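\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\let\labelindent\relax
\usepackage{enumitem}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\card}{\operatorname{card}}
\newcommand{\dpw}{\operatorname{dpw}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}}

\title{\LARGE\bf Steering Opinions in Signed Time-Varying Networks with Unbounded Weights: An Exact Pinning Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to steer a signed time-varying network to a prescribed opinion profile when some interaction weights have no upper bound. The controller applies a known feedforward term to all agents and error feedback to a fixed or periodically changing set of pinned agents. A class of networks is specified by the signed arcs that may be unbounded and by the graphs that must recur in every time window. For every such class and pinning schedule, we give a finite graph condition that is necessary and sufficient for steering the whole class. If it holds, gains that scale with the incident unbounded weights give exponential convergence at a rate independent of those weights. If it fails, then for some window length and excitation level, weights of order $\log t$ defeat every choice of nonnegative gains. The result contains the theorem of Priya and Tripathy, which assumes bounded weights and feedback at every node of a fixed, structurally balanced root set. We also show that deciding the condition is coNP-complete, and determine to within one the least number of agents that must be pinned at a time.
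\end{abstract}

\section{INTRODUCTION}

Influence in an online community changes in strength as well as in sign. A link that was quiet for weeks can dominate a person's attention for an hour. An institution that wants to guide opinions, for instance in a health campaign, cannot limit such bursts, and it can monitor only a few people at a time. It therefore needs to know whom to monitor, and when, if its guarantee is not to depend on the size of the bursts.

Priya and Tripathy \cite{PT} studied targeted opinion formation for Altafini's signed model \cite{altafini}. Their controller combines a feedforward term with error feedback. They prove convergence to any target under four hypotheses: all weights are bounded, the network is uniformly quasi-strongly $\delta$-connected from a fixed root set $S$, this set is persistently structurally balanced, and every agent of $S$ receives feedback at all times.

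For bounded weights, several of these hypotheses can be removed with known tools. The signed transition matrix is dominated by the unsigned one \cite{meng}. Moreau's theorem \cite{moreau,shi} then gives convergence whenever the pinned agents reach all others through $\delta$-arcs. The effect of the signs can be analyzed by lifting \cite{hendrickx,liu}. Recent work gives explicit rates \cite{ancona} and allows the excitation to decay \cite{cicolani}, again with bounded weights. Unbounded weights have been treated under reciprocity conditions \cite{HT,MG,PMC}, which constrain the ratio of the influences in the two directions across a cut.

Less is known about the choice of the pinned agents when weights are neither bounded nor reciprocal. Feedback vertex sets are known to determine the long-time behavior of dissipative regulatory networks \cite{fiedler}. Switching sets of controlled nodes have been studied for Markovian couplings \cite{han} and for known time-invariant systems \cite{siami}. To our knowledge, no exact criterion was available for signed networks with unbounded weights, even for a fixed pinned set.

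This paper gives such a criterion for the controller of \cite{PT}. Any chosen set of signed arcs may be unbounded, any family of recurring graphs may be assumed, and the pinned set may be fixed or periodic. Theorem~\ref{main} shows that there are exactly two obstructions to steering all networks of the resulting class. The first is a closed walk along which an error can keep moving ahead of the feedback. The second is a set of never-pinned agents whose opinions are relayed back to them with the right signs. In the absence of both, convergence is exponential and uniform in the unbounded weights, provided that the gain of a pinned agent scales with the unbounded weights incident to it. As a consequence, the least number of agents pinned at a time, counting both sides of a switch, is the directed pathwidth of the unbounded arcs or one more (Theorem~\ref{budget}).

Section~\ref{pre} fixes notation and Section~\ref{problem} states the problem. Section~\ref{design} proves the criterion and its consequences. Section~\ref{examples} gives examples, Section~\ref{disc} discusses the scope of the results, and Section~\ref{con} concludes.

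\section{Notations and Preliminaries}\label{pre}

\subsection*{Notations}
The agents form the set $V=\{1,\dots,N\}$, $N\ge2$. We write $\|\cdot\|$ for the maximum norm, $\card(Z)$ for the size of a set, and $\mathbb{Z}_m$ for the integers modulo $m$. Solutions are absolutely continuous, and differential relations hold almost everywhere.

\subsection*{Preliminaries}
A \emph{signed arc} is a triple $f=(j,i,\sigma)$ with $j\ne i$ and $\sigma\in\{-1,+1\}$. Its \emph{tail} is $j$, its \emph{head} is $i$, and it \emph{enters} $i$. The sign of a walk is the product of the signs of its arcs. A \emph{source component} of a finite digraph is a strongly connected component that no arc enters from outside. Every vertex is reachable from a source component.

For a set $W$ of signed arcs and $Z\subseteq V$, let $\partial Z$ be the set of agents in $Z$ entered by an arc of $W$ whose tail is outside $Z$. For an ordering $i_1,\dots,i_N$ of $V$, put $Z_r=\{i_1,\dots,i_r\}$. Define
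\begin{equation}\label{dpw}
\dpw(W)=\min_{\text{orderings}}\ \max_r\ \card(\partial Z_r).
\end{equation}
This is the directed vertex separation number, which equals the directed pathwidth \cite{yang}. Our proofs use only \eqref{dpw}.

We use the standard \emph{comparison principle}. Let $B(t)$ be a locally integrable matrix with nonnegative off-diagonal entries. If $\dot{\mathbf z}\ge B(t)\mathbf z$ and $\mathbf z(t_1)\ge0$ entrywise, then $\mathbf z(t)\ge0$ for $t\ge t_1$.

\section{Problem statement}\label{problem}

\subsection{Network dynamics and assumptions}
Let $a_{ij}(t)\in\mathbb R$ be the influence of agent $j$ on agent $i$. The signed arc $f=(j,i,\sigma)$ has weight $a_f(t)=\max\{\sigma a_{ij}(t),0\}$. The opinions obey
\begin{equation}\label{system}
\dot x_i=\sum_{f=(j,i,\sigma)}a_f(t)\,(\sigma x_j-x_i)+u_i ,
\end{equation}
where the sum runs over the arcs entering $i$. This is the model $\dot\x=-L(t)\x+\mathbf u$ of \cite{PT}, with $L(t)$ the signed Laplacian. We call $f$ a \emph{$\delta$-arc} on $[t,t+T)$ if $\int_t^{t+T}a_f\ge\delta T$.

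Fix a set $W$ of signed arcs, called \emph{wild}. All other signed arcs are \emph{tame}. Fix also a nonempty family $\D$ of sets of signed arcs. For $M\ge0$ and $\delta,T>0$, the class $\mathcal N(M,\delta,T)$ consists of the networks with the following properties.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item Each $a_{ij}$ is locally integrable, and $a_{ii}\equiv0$.
\item For every $t\ge0$ there is $D\in\D$ whose arcs are all $\delta$-arcs on $[t,t+T)$.
\item Every tame arc has weight at most $M$ almost everywhere.
\end{enumerate}
The set $D$ in (A2) may change with $t$. Taking $\D=\{\varnothing\}$ imposes no connectivity. At most one sign of $a_{ij}$ is active at a time, so the tame arcs entering an agent have total weight at most $NM$.

\subsection{Schedules, routes, and obstructions}
A \emph{schedule} consists of sets $P_\ell\subseteq V$, $\ell\in\mathbb Z_m$, and a length $\tau>0$. \emph{Phase} $n\ge0$ is the interval $I_n=[n\tau,(n+1)\tau]$. During it, the agents in $P_n:=P_{n\bmod m}$ are \emph{pinned}. A fixed pinned set is the case $m=1$. An agent that is never pinned is \emph{free}.

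\begin{definition}\label{def:H}
The \emph{escape graph} $H$ has the vertices $(i,\ell)$ with $\ell\in\mathbb Z_m$ and $i\notin P_\ell$. We call $\ell$ the \emph{layer}. Whenever both ends are vertices, $H$ contains
\begin{itemize}
\item the \emph{wait} $(i,\ell)\to(i,\ell+1)$, of sign $+1$;
\item the \emph{jump} $(j,\ell)\to(i,\ell)$, of sign $\sigma$, for each $(j,i,\sigma)\in W$.
\end{itemize}
A \emph{route} is a directed walk in $H$, possibly of length zero. It goes from agent $q$ to agent $j$ if it starts at some $(q,\ell)$ and ends at some $(j,\ell')$.
\end{definition}

For $m=1$ the waits are loops.

\begin{definition}\label{def:obs}
A \emph{fugitive} is a closed route containing both a wait and a jump.

A \emph{core} for $D\in\D$ is a nonempty set $Q$ of free agents, with signs $s_q\in\{-1,+1\}$ for $q\in Q$, that has the following property. For every $(j,i,\sigma)\in D$ with $i\in Q$, there is a route from some $q\in Q$ to $j$ that has sign $s_q\sigma s_i$ and has no jump ending at an agent of $Q$.
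\end{definition}

Our criterion is the following.
\begin{enumerate}[label=(C),leftmargin=*]
\item There is no fugitive, and no $D\in\D$ has a core.
\end{enumerate}

\subsection{Targeted opinion formation}
Given a target $\x_d\in\mathbb R^N$, put $\e=\x-\x_d$. We use the control law of \cite{PT},
\begin{equation}\label{u}
\mathbf u=L(t)\x_d-K(t)\e,\qquad K=\operatorname{diag}(k_1,\dots,k_N),
\end{equation}
which gives $\dot\e=-(L(t)+K(t))\e$. Let $w_i(t)$ be the total weight of the wild arcs with head or tail $i$. The conditions on the gains are:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item each $k_i$ is nonnegative and locally integrable, and vanishes while $i$ is not pinned;
\item for a constant $\kappa>0$, we have $k_i(t)\ge\kappa(1+w_i(t))$ while $i$ is pinned.
\end{enumerate}
For $W=\varnothing$, (P2) reads $k_i\ge\kappa$, as in \cite{PT}. The goal is to decide which schedules give $\x(t)\to\x_d$ throughout the classes $\mathcal N(M,\delta,T)$.

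\section{Controller design methodology}\label{design}

We begin with three lemmas. They use the constants
\begin{equation}\label{const}
\theta=\frac{\max\{1,NM\}}{\kappa},\quad
b=\frac{1-e^{-\kappa\tau}}{1+\theta},\quad
\Lambda=N(M\tau+\theta).
\end{equation}
Under (A3) and (P2), a pinned agent $j$ has three properties. The arcs entering $j$ have total weight at most $\theta k_j$. The wild arcs with tail $j$ have total weight at most $\theta k_j$. Every single arc with tail $j$ has weight at most $\theta k_j$.

We keep track of signs with the lifting of \cite{hendrickx}. A \emph{lifted node} is a pair $v=(i,s)$ with $s\in\{-1,+1\}$. It is pinned when $i$ is, and an arc enters $v$ when it enters $i$. For $f=(j,i,\sigma)$, put $f(v)=(j,\sigma s)$. Define
\[
y_v(t)=1-s\,e_i(t),\qquad\text{so that}\quad y_{(i,s)}+y_{(i,-s)}=2 .
\]

\begin{lemma}\label{lem:lift}
Under (A1), (P1) and \eqref{u}, each $v=(i,s)$ satisfies
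\begin{equation}\label{y}
\dot y_v=\sum_{f\text{ enters }v}a_f\,(y_{f(v)}-y_v)+k_i(1-y_v).
\end{equation}
Moreover, $\|\e(t)\|$ is nonincreasing.
\end{lemma}
\begin{proof}
Multiplying the equation for $e_i$ by $-s$ gives \eqref{y}. The inequality $\|\e\|\le1$ says that all $y_v\ge0$. By the comparison principle, this property persists in time. Rescaling $\e$ gives the last claim.
\end{proof}

In the next two lemmas we assume (A1), (A3), (P1) and (P2), fix a phase $n$, and suppose that $\|\e(n\tau)\|\le1$. On $I_n$, define
\[
\psi_j(t)=\exp\Big(-\int_{n\tau}^tk_j\Big)\quad(j\in P_n),
\]
set $\psi_j=0$ for $j\notin P_n$, and put
\[
\rho(t)=NM+\theta\sum_{j\in P_n}k_j(t)\psi_j(t).
\]
Since $k_j\psi_j=-\dot\psi_j$, we have
\begin{equation}\label{rho}
\int_{I_n}\rho\le\Lambda .
\end{equation}
This bound holds however large the wild weights are. For every agent $i$, the definition of $\theta$ gives
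\begin{equation}\label{leak}
\sum_{\text{tame }f=(j,i,\sigma)}a_f+\sum_{\text{wild }f=(j,i,\sigma)}a_f\psi_j\le\rho .
\end{equation}

\begin{lemma}\label{lem:pin}
If $v=(j,s)$ and $j\in P_n$, then $y_v\ge(1-\psi_j)/(1+\theta)$ on $I_n$. In particular, $y_v((n+1)\tau)\ge b$.
\end{lemma}
\begin{proof}
All lifted variables are nonnegative, so \eqref{y} gives $\dot y_v\ge k_j(1-(1+\theta)y_v)$. Integration yields
\[
(1+\theta)y_v\ge1-\psi_j^{1+\theta}\ge1-\psi_j .
\]
Finally, $\psi_j((n+1)\tau)\le e^{-\kappa\tau}$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $t_1\in I_n$ and $\eta>0$. Let $X$ be a set of lifted nodes that are not pinned in phase $n$. Suppose that, for every $v\in X$,
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $y_v(t_1)\ge\eta$;
\item if a wild arc $f$ with tail $j$ enters $v$ and $f(v)\notin X$, then $y_{f(v)}\ge\eta(1-\psi_j)$ on $[t_1,(n+1)\tau]$.
\end{enumerate}
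Then $y_v\ge\eta e^{-\Lambda}$ on $[t_1,(n+1)\tau]$ for every $v\in X$.
\end{lemma}
\begin{proof}
Put $z(t)=\eta\exp(-\int_{t_1}^t\rho)$ and $g_v=y_v-z$ for $v\in X$. By \eqref{y},
\[
\dot g_v=\sum_{f\text{ enters }v}a_f\,(y_{f(v)}-z-g_v)+\rho z .
\]
If $f$ is tame, then $y_{f(v)}-z\ge-z$. If $f$ is wild and $f(v)\notin X$, then $y_{f(v)}-z\ge-\psi_jz$, by (ii) and $z\le\eta$. By \eqref{leak}, the term $\rho z$ offsets these contributions. Hence
\[
\dot g_v\ge\sum_{\substack{f\text{ wild, enters }v\\ f(v)\in X}}a_f\,g_{f(v)}-\Big(\sum_{f\text{ enters }v}a_f\Big)g_v .
\]
The comparison principle and (i) give $g_v\ge0$. The claim follows from \eqref{rho}.
\end{proof}

We can now state the main theorem. Its rate is defined by
\begin{equation}\label{rate}
\begin{gathered}
h=\lceil T/\tau\rceil,\qquad r_*=2Nm,\qquad n_*=2^{r_*}h,\\
\gamma=\int_0^{\delta T/h}(1-e^{-\xi/\theta})\,d\xi,\qquad
\Gamma=2e^{n_*\Lambda}\,\frac{1+\Lambda+\gamma}{\gamma},\\
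\varepsilon=b\,\Gamma^{-r_*},\qquad \lambda=\frac{\varepsilon}{n_*\tau}.
\end{gathered}
\end{equation}
None of these constants depends on the wild weights.

\begin{theorem}\label{main}
Fix $W$, $\D$ and a schedule.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that (C) holds. Let $M\ge0$ and $\delta,T,\kappa>0$. For every network in $\mathcal N(M,\delta,T)$, every target, and all gains satisfying (P1) and (P2), the law \eqref{u} gives
\begin{equation}\label{ues}
\|\e(t)\|\le4e^{-\lambda(t-t_0)}\|\e(t_0)\|,\qquad t\ge t_0\ge0 .
\end{equation}
\item Suppose that (C) fails, and let $M>0$. There are $\delta,T>0$ with the following property. For every $\eta\in(0,1)$ there are a network in $\mathcal N(M,\delta,T)$ and an initial error with $\|\e(0)\|=1$ such that
\begin{equation}\label{fail}
\|\e(t)\|\ge1-\eta\,\sup_{t'\ge0}\|\e(t')\|,\qquad t\ge0,
\end{equation}
for every target and every input $\mathbf u=L(t)\x_d+\mathbf u^{\rm fb}$ in which $u_i^{\rm fb}$ is locally integrable and vanishes while $i$ is not pinned. The weights are piecewise constant, are $O(\log t)$, and vanish outside $W\cup D$ for one $D\in\D$.

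In particular, the law \eqref{u} gives $\|\e(t)\|\ge1-\eta$ for all $t$, for any gains satisfying (P1).
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We show that, for every integer $n_0\ge0$,
\begin{equation}\label{contract}
\|\e((n_0+n_*)\tau)\|\le(1-\varepsilon)\,\|\e(n_0\tau)\| .
\end{equation}
This implies \eqref{ues}. Indeed, $\varepsilon\le1/2$, the norm is nonincreasing, and $[t_0,t]$ contains at least $(t-t_0)/(n_*\tau)-2$ consecutive blocks of $n_*$ phases.

Suppose that \eqref{contract} fails, and normalize $\|\e(n_0\tau)\|=1$. Then $1-\varepsilon<\|\e\|\le1$ throughout phases $n_0,\dots,n_0+n_*-1$. Since there is no fugitive, it suffices to construct a core.

Let $\widehat H$ be the lift of $H$. Its vertices are the pairs $(v,\ell)$ with $v$ not pinned in layer $\ell$, so there are at most $r_*$ of them. Whenever both ends are vertices, it has the waits $(v,\ell)\to(v,\ell+1)$ and the jumps $(f(v),\ell)\to(v,\ell)$ for wild $f$ entering $v$. A walk from $((q,s),\ell)$ to $((j,s'),\ell')$ projects to a route of sign $ss'$.

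\textbf{Step 1} (A recurrent set of nearly extreme opinions).
Let $J$ be a block of consecutive phases among those considered. Define $\Omega(J,\eta)$ as the set of vertices $(v,\ell)$ of $\widehat H$ such that $y_v(t)<\eta$ for some $t\in I_n$ with $n\in J$ and $n\equiv\ell\pmod m$. This set is nonempty if $\eta\ge\varepsilon$. Indeed, at the end of the last phase of $J$ some $v$ has $y_v<\varepsilon\le b$, and by Lemma~\ref{lem:pin} this $v$ is not pinned in that phase.

Put $\varepsilon_r=\varepsilon\Gamma^r\le b$ for $0\le r\le r_*$. Start with $r=r_*$ and with $J$ the whole block of $2^rh$ phases. Split $J$ into an early half $J^-$ and a late half $J^+$. Then
\[
\Omega(J^\pm,\varepsilon_{r-1})\subseteq\Omega(J,\varepsilon_r).
\]
If one inclusion is strict, replace $J$ by that half and $r$ by $r-1$, and repeat. At every stage $1\le\card\Omega(J,\varepsilon_r)\le r$, so the process stops with $r\ge1$. Writing $\alpha=\varepsilon_{r-1}$ and $\beta=\Gamma\alpha\le b$, we obtain
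\begin{equation}\label{Omega}
\Omega:=\Omega(J,\beta)=\Omega(J^-,\alpha)=\Omega(J^+,\alpha)\ne\varnothing .
\end{equation}
Let $n\in J$ and $v=(j,s)$, and suppose that $(v,n\bmod m)\notin\Omega$. Then
\begin{equation}\label{out}
y_v\ge\beta(1-\psi_j)\ \text{ on }I_n,\qquad y_v((n+1)\tau)\ge\beta .
\end{equation}
This follows from Lemma~\ref{lem:pin} if $j\in P_n$, and from the definition of $\Omega(J,\beta)$ otherwise.

\textbf{Step 2} (Source components).
Let $Y$ be a source component of the subgraph $\widehat H[\Omega]$ induced by $\Omega$. We claim that $Y$ contains a wait.

If not, then $Y=X\times\{\ell\}$ for a single layer $\ell$. Pick $v_0\in X$. By \eqref{Omega}, there is a phase $n\in J^+$ with $n\equiv\ell$ in which $y_{v_0}$ takes a value below $\alpha$. For $v\in X$ we have $(v,\ell-1)\notin\Omega$, since otherwise a wait would enter $Y$ or lie in it. As $n-1\in J$, \eqref{out} gives $y_v(n\tau)\ge\beta$. If a wild arc $f$ enters $v\in X$ and $f(v)\notin X$, then $(f(v),\ell)\notin\Omega$, because $Y$ is a source component. By \eqref{out}, Lemma~\ref{lem:barrier} applies with $\eta=\beta$. It gives $y_{v_0}\ge\beta e^{-\Lambda}\ge\alpha$ on $I_n$, a contradiction.

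If $Y$ also contained a jump, a closed walk through this jump and a wait would project to a fugitive. Therefore
\[
Y=\{v\}\times\mathbb Z_m,\qquad v=(q,s),\quad q\text{ free},
\]
and no jump of $\widehat H[\Omega]$ ends in $Y$. Consequently,
\begin{equation}\label{source}
(f(v),\ell)\notin\Omega\quad\text{for all }\ell\text{ and all wild }f\text{ entering }v .
\end{equation}

\textbf{Step 3} (Source components keep their signs).
Put $\bar y=\alpha e^{n_*\Lambda}$, and note that $\bar y\le\beta/2<1$. For $v=(q,s)$ as in Step~2, we claim that
\begin{equation}\label{small}
y_v<\bar y\quad\text{throughout the phases of }J^- .
\end{equation}
Suppose that $y_v(t_1)\ge\bar y$ at such a time $t_1$. By \eqref{out} and \eqref{source}, we may apply Lemma~\ref{lem:barrier} with $X=\{v\}$ in each remaining phase of $J$. There are at most $n_*$ of them. Thus $y_v\ge\bar ye^{-n_*\Lambda}=\alpha$ throughout $J^+$. This contradicts $Y\subseteq\Omega(J^+,\alpha)$.

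By \eqref{small}, $y_{(q,-s)}>1$ throughout $J^-$. Since $\Omega=\Omega(J^-,\alpha)$, no vertex $((q,-s),\ell)$ belongs to $\Omega$.

Let $Q$ be the set of agents of the source components. We have shown that each $q\in Q$ is free and has a unique sign $s_q$. The vertices of $\Omega$ with agent $q$ are exactly $\{(q,s_q)\}\times\mathbb Z_m$, and no jump of $\widehat H[\Omega]$ ends at them.

\textbf{Step 4} (Tails of $\delta$-arcs).
The block $J^-$ has at least $h$ phases. Let $D\in\D$ be given by (A2) for the window of length $T$ that starts with $J^-$. Let $f=(j,i,\sigma)\in D$ with $i\in Q$, and put $v=(i,s_i)$. We claim that $(f(v),\ell)\in\Omega$ for some $\ell$.

Suppose not. Choose $n\in J^-$ with $\int_{I_n}a_f\ge\delta T/h$. Then
\begin{equation}\label{gamma}
\int_{I_n}a_f\,(1-\psi_j)\ge\gamma .
\end{equation}
This is immediate if $j\notin P_n$. If $j\in P_n$, then $a_f\le\theta k_j$. Hence $\psi_j(t)\le e^{-\xi(t)/\theta}$ with $\xi(t)=\int_{n\tau}^ta_f$, and \eqref{gamma} follows by changing variables.

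Let $f'$ be an arc entering $v$, with tail $j'$. If $f'$ is wild or $f'=f$, then \eqref{out}, \eqref{source} and \eqref{small} give, on $I_n$,
\[
y_{f'(v)}-y_v\ge(\beta-\bar y)(1-\psi_{j'})-\bar y\,\psi_{j'} .
\]
For every other $f'$, we have $y_{f'(v)}-y_v\ge-\bar y$. Since $k_i=0$, equations \eqref{y} and \eqref{leak} yield
\[
\dot y_v\ge(\beta-\bar y)\,a_f\,(1-\psi_j)-\bar y\rho .
\]
Integrate over $I_n$, using $0\le y_v<\bar y$, \eqref{rho} and \eqref{gamma}. We get $\bar y\ge(\beta-\bar y)\gamma-\bar y\Lambda$, that is,
\[
\beta\le\bar y\,\frac{1+\Lambda+\gamma}{\gamma}=\frac\beta2 .
\]
This contradiction proves the claim.

\textbf{Step 5} (The core).
For $f$ as in Step~4, the vertex $((j,\sigma s_i),\ell)$ is reachable within $\widehat H[\Omega]$ from a source component. The walk projects to a route from some $q\in Q$ to $j$ with sign $s_q\sigma s_i$. By Step~3, none of its jumps ends at an agent of $Q$. So $Q$ is a core for $D$, contrary to (C). This proves \eqref{contract}.
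\end{proof}

\begin{proof}[Proof of (b)]
The error satisfies $\dot\e=-L(t)\e+\mathbf u^{\rm fb}$. Put $E=\sup_t\|\e(t)\|$. We may assume that $E<\infty$, since otherwise \eqref{fail} is trivial. The network constructed below does not depend on the input.

\textbf{Step 1} (Rounds and slots).
Divide time into rounds $\nu=1,2,\dots$ of length $T$, a multiple of $m\tau$. Divide each phase into equal slots of length $\Delta$, small enough to accommodate the finitely many slots required below. In each slot, at most one signed arc is active, meaning that it has nonzero weight. The pattern of active arcs is the same in every round. An unpinned agent has constant error unless it is the head of the active arc. We use two kinds of active slots.

In a \emph{test slot}, an arc of a fixed $D\in\D$ has weight $M$. Each arc of $D$ will have one test slot per round. Hence (A2) holds with $\delta=M\Delta/T$.

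In a \emph{copy slot}, a wild arc $(j,i,\sigma)$ with $i$ and $j$ unpinned has weight $G_\nu$ in round $\nu$. The error $e_j$ is constant during the slot, and at its end
\begin{equation}\label{copy}
|e_i-\sigma e_j|\le2Ee^{-G_\nu\Delta}.
\end{equation}
If a round has $n_c$ copy slots, choose
\[
G_\nu=\Delta^{-1}\log\big(4(n_c+1)\nu^2/\eta\big).
\]
The right sides of \eqref{copy}, summed over all copy slots of all rounds, are then at most $\eta E$. The weights are $O(\log t)$, and (A1) and (A3) hold.

To \emph{execute} a route, let each wait correspond to passing to the next phase. Give the jumps copy slots, in order, in the corresponding phases. The \emph{carrier} is the agent at which the route currently stands. During a copy slot, it is the tail of the active arc. The carrier is always unpinned.

Suppose that the carrier is never the head of an arc being tested. Then its error equals the initial carrier's error times the sign of the route so far, up to the accumulated errors \eqref{copy}.

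\textbf{Step 2} (A fugitive).
Take any $D\in\D$. Start the fugitive just after a wait into layer $0$, and execute it once per round. The round has as many phases as the fugitive has waits, which is a positive multiple of $m$.

The fugitive contains a jump, so it visits at least two agents. For each arc of $D$, we can therefore insert a test slot at a vertex of the route whose agent is not the head of that arc. Let the first carrier have initial error $1$, and all other agents $0$. At all times the carrier's error has modulus at least $1-\eta E$. This gives \eqref{fail}.

\textbf{Step 3} (A core).
Let $Q$ be a core for $D$. For each $f=(j,i,\sigma)\in D$ with $i\in Q$, reserve a separate stretch of whole periods in the round. In it, execute the route of Definition~\ref{def:obs}, and then test $f$ in the phase in which the route ends. Test the remaining arcs of $D$ in one further period.

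Set $e_q(0)=s_q$ for $q\in Q$, and set all other initial errors to $0$. Put $\mu(t)=\min_{q\in Q}s_qe_q(t)$. The agents of $Q$ are free and are never heads in copy slots. Their errors therefore change only when an arc $f=(j,i,\sigma)$ with $i\in Q$ is tested.

The route preceding this test starts at some $q\in Q$ and has sign $s_q\sigma s_i$. So at the start of the test, $\sigma s_ie_j$ is at least $\mu$ minus the errors \eqref{copy} of that route. During the test, $e_j$ is constant, and $s_ie_i$ is a convex combination of its starting value and $\sigma s_ie_j$. By induction over the tests, $\mu(t)\ge1-\eta E$ for all $t$. This gives \eqref{fail}.

Under \eqref{u} and (P1), Lemma~\ref{lem:lift} gives $E=1$, which proves the last assertion.
\end{proof}

The theorem has two immediate complements. If (C) holds and a bounded disturbance $\boldsymbol\zeta(t)$ is added to \eqref{system}, variation of constants adds only $4\lambda^{-1}\sup_t\|\boldsymbol\zeta(t)\|$ to the right side of \eqref{ues}.

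If (C) fails, one may also take $G_\nu\equiv G$ in the construction. Under \eqref{u} and (P1), this gives
\[
\|\e(t)\|\ge1-2n_c\lceil t/T\rceil e^{-G\Delta}.
\]
Thus even when the wild weights are bounded by $G$, the worst-case time needed to halve the error is at least exponential in $G$, whatever the gains.

\subsection{Bounded and unbounded weights}

\begin{corollary}\label{cor:bounded}
Let $W=\varnothing$. Then (C) holds if and only if no $D\in\D$ admits a nonempty set of free agents that no arc of $D$ enters from outside and on which $D$ is structurally balanced.

In that case, under (P1) and (P2), we still have $\x(t)\to\x_d$ if the constant $M$ in (A3) is replaced by a nondecreasing function $M(t)=o(\log t)$.
\end{corollary}
\begin{proof}
There are no jumps, so there is no fugitive. The core property says that every $(j,i,\sigma)\in D$ with $i\in Q$ has $j\in Q$ and $\sigma=s_is_j$. This is the first claim.

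The proof of \eqref{contract} uses (A3) only during the $n_*$ phases considered. With the other parameters fixed, $\Lambda$, $1/b$ and $1/\gamma$ are $O(1+M)$. Hence $\varepsilon\ge\exp(-O(1+M))$. On the $\nu$th block of $n_*$ phases, we may take $M=o(\log\nu)$. For large $\nu$ the contraction factor is thus at most $1-1/\nu$, and the product of these factors is zero.
\end{proof}

Corollary~\ref{cor:bounded} contains \cite[Theorem~1]{PT}, with locally integrable gains so that solutions are defined. To see this, take $m=1$ and $P_0=S$. Let $\D$ consist of the arc sets in which every agent outside $S$ is reachable from $S$. The integral bound on the weights in \cite{PT} gives (A3). If $\int_t^{t+T}|a_{ij}|\ge\delta T$, then one of the two signed arcs from $j$ to $i$ is a $\delta/2$-arc, which gives (A2). Every nonempty set outside $S$ is entered by each $D\in\D$, so (C) holds. Structural balance of $S$ is not needed. As noted in the Introduction, this bounded case also follows from \cite{meng,moreau}. The new content of Theorem~\ref{main} lies in the case $W\ne\varnothing$.

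\begin{corollary}\label{cor:fvs}
Suppose that every $D\in\D$ is contained in $W$ and has an arc entering each free agent. Then (C) holds if and only if there is no fugitive. For $m=1$, this means that $P_0$ meets every directed cycle of $W$.
\end{corollary}
\begin{proof}
Let $Q$ be a core for $D$, let $i\in Q$, and choose $(j,i,\sigma)\in D$. This arc is wild, so the route from $Q$ to $j$ extends by a jump to $i$. Thus each agent of $Q$ is the end of a route from $Q$ that contains a jump. Since $Q$ is finite, some of these routes link up cyclically. Free agents can wait for any number of phases, so the routes can be joined into a fugitive.

For $m=1$, a fugitive exists exactly when $W$ has a directed cycle avoiding $P_0$.
\end{proof}

In particular, suppose that no weight bound is assumed in the setting of \cite{PT}. Then a fixed pinned set containing $S$ must also meet every cycle of arcs that may occur, and with (P2) this suffices. The same kind of set appears, for different dynamics, in \cite{fiedler}.

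Between these two extremes, the interplay of the signs makes the criterion hard to decide.

\begin{proposition}\label{prop:conp}
Given $W$, a schedule, and $\D$ as a list, deciding (C) is coNP-complete. This remains true when $W$ is acyclic, $m=1$, a single agent $o$ is pinned, and $\D=\{D\}$ with every agent reachable from $o$ in $D$.
\end{proposition}
\begin{proof}
A fugitive can be detected from the strongly connected components of $H$. A proposed core can be checked by reachability in $\widehat H$, after deleting the jumps into $Q$. So the problem is in coNP.

Take a Boolean formula in conjunctive normal form with at least one clause. Use agents $o,z,g$, an agent $\xi$ for each variable, and an agent $\chi$ for each clause. Let $D$ consist of the positive arcs
\[
o\to g,\qquad o\to\chi,\qquad \chi\to z,\qquad g\to\xi ,
\]
for all $\chi$ and $\xi$. Let $W$ contain $(z,g,+1)$ and $(z,g,-1)$. Let it also contain $(\xi,\chi,+1)$ for each positive occurrence of $\xi$ in $\chi$, and $(\xi,\chi,-1)$ for each negated occurrence. Since $W$ is acyclic, there is no fugitive.

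No route ends at $o$, so a core contains neither $g$ nor a clause agent. If it contains a variable agent, it needs a route to $g$, and so it contains $z$. Hence every core contains $z$. After reversing all its signs if necessary, $s_z=+1$.

The requirement for the arc $\chi\to z$ now says that some variable in the core, with the truth value given by its sign, satisfies $\chi$. So a core yields a satisfying assignment. Conversely, a satisfying assignment makes $z$ and all variable agents a core, since routes of both signs lead from $z$ to $g$. Thus (C) holds exactly when the formula is unsatisfiable.
\end{proof}

\subsection{The number of pinned agents}
The \emph{width} of a schedule is $\max_\ell\card(P_\ell\cup P_{\ell+1})$. It is the largest number of agents pinned at one time, where an agent being released and an agent being acquired both count at the switching instant. Call a schedule \emph{clearing} if no closed route contains a wait.

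The next lemma is a form of the known monotonicity of directed graph searching \cite{barat,hunter}. We include a proof for our conventions. Its second half is the uncrossing argument of Bienstock and Seymour \cite{BS}.

\begin{lemma}\label{lem:clear}
A clearing schedule has width $p\ge\dpw(W)+1$.
\end{lemma}
\begin{proof}
Put $U_{-1}=\varnothing$. For $n\ge0$, let $U_n$ be the set of agents at which no route ends that starts in layer $0$ and has exactly $n$ waits. Definition~\ref{def:H} gives
\[
U_n\subseteq U_{n-1}\cup P_n,\qquad\partial U_n\subseteq P_n .
\]
A route with sufficiently many waits contains a closed route with a wait. Hence there is a first index $\bar n$ with $U_{\bar n}=V$.

For each $n\le\bar n$ with $B_n:=P_n\setminus U_{n-1}\ne\varnothing$, in increasing order of $n$, list the sets $U_{n-1}\cup A$. Here $A$ runs through an increasing chain of subsets of $B_n$ of sizes $0,\dots,\card(B_n)-1$. Finally, append $V$.

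The list starts with $\varnothing$. Each set has at most one element outside its predecessor, because $U_n\subseteq U_{n-1}\cup B_n$. Also, $\partial(U_{n-1}\cup A)\subseteq\partial U_{n-1}\cup A$, and the latter set lies in $P_{n-1}\cup P_n$ and misses $B_n\setminus A$. Writing $\varphi(Z)=\card(\partial Z)$, we have found a sequence $\varnothing=Z_0,\dots,Z_R=V$ with
\[
\card(Z_r\setminus Z_{r-1})\le1,\qquad\varphi(Z_r)\le p-1 .
\]
Among all such sequences of this length, choose one that minimizes $\sum_r\varphi(Z_r)$ and, subject to this, $\sum_r\card(Z_r)$.

The function $\varphi$ is submodular. Indeed, $\varphi(Z)+\card(V\setminus Z)$ counts the agents of $V\setminus Z$ together with their out-neighbors in $W$, which is a coverage function of $V\setminus Z$.

We have $\varphi(Z_{r-1}\cup Z_r)\ge\varphi(Z_r)$, since otherwise replacing $Z_r$ by this union would improve the sequence. Submodularity then gives $\varphi(Z_{r-1}\cap Z_r)\le\varphi(Z_{r-1})$. Replacing $Z_{r-1}$ by this intersection gives another admissible sequence, so minimality forces $Z_{r-1}\subseteq Z_r$. Deleting repetitions leaves an ordering of $V$ that shows $\dpw(W)\le p-1$.
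\end{proof}

\begin{theorem}\label{budget}
Let $p^*$ be the least width of a schedule satisfying (C). For all $W$ and $\D$,
\[
\dpw(W)\le p^*\le\dpw(W)+1 ,
\]
and $p^*=\dpw(W)+1$ if $\varnothing\in\D$.

Moreover, there is a schedule with $m=2N$ and width at most $\dpw(W)+1$ for which (A1), (A3), (P1) and (P2) alone imply
\begin{equation}\label{sweep}
\|\e(t+2N\tau)\|\le\big(1-be^{-2N\Lambda}\big)\|\e(t)\|
\end{equation}
whenever $t$ is a multiple of $2N\tau$. With $\tau=1/\kappa$ and $\kappa$ large, this schedule achieves any prescribed exponential rate.
\end{theorem}
\begin{proof}
\textbf{Step 1} (Upper bound).
Take an optimal ordering in \eqref{dpw}, with $Z_0=\varnothing$. For $r=1,\dots,N$, set
\[
P_{2r-2}=\partial Z_{r-1}\cup\{i_r\},\qquad P_{2r-1}=\partial Z_r .
\]
We have $\partial Z_r\subseteq P_{2r-2}$ and $\partial Z_N=\varnothing$. Thus cyclically consecutive sets are nested, and the width is at most $\dpw(W)+1$.

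It suffices to prove \eqref{sweep} for $t=0$ and $\|\e(0)\|=1$. We claim that at the end of phase $n\in\{2r-2,2r-1\}$, every lifted node with agent in $Z_r$ has $y_v\ge be^{-(n+1)\Lambda}$. For pinned nodes, this follows from Lemma~\ref{lem:pin}.

Let $X$ consist of the lifted nodes with agents in $Z_r\setminus P_n$. By induction, they have $y_v\ge be^{-n\Lambda}$ at the start of the phase; for $n=2r-2$, note that $i_r$ is pinned. Since $\partial Z_r\subseteq P_n$, every wild arc entering $X$ has its tail in $Z_r$. That tail is either pinned or an agent of $X$. So Lemmas~\ref{lem:pin} and~\ref{lem:barrier} prove the claim.

The case $n=2N-1$ is \eqref{sweep}. By Theorem~\ref{main}(b), the schedule therefore satisfies (C) for every $\D$. If $\tau=1/\kappa$ and $\kappa\to\infty$, the factor in \eqref{sweep} tends to $1/e$ while the period tends to $0$.

\textbf{Step 2} (Lower bounds).
Let a schedule of width $p$ satisfy (C). A closed route containing a wait has no jump, so it stays at one free agent. If there is no free agent, the schedule is therefore clearing, and $p\ge\dpw(W)+1$ by Lemma~\ref{lem:clear}. This is always the case when $\varnothing\in\D$, because any free agent is a core for $\varnothing$.

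Otherwise, number the free agents $q_1,\dots,q_F$ so that a route from $q_a$ to $q_{a'}$ implies $a\le a'$. This is possible because there is no fugitive. Form a new schedule with $F$ stretches. In stretch $a$, run the original schedule for $N+1$ periods with $q_a$ pinned in addition, and then for one period without this addition. The new width is at most $p+1$.

Suppose that the new schedule is not clearing. Repeating a closed route with a wait gives a route of the original graph $H$ that passes through all $F$ stretches in order. In stretch $a$, this route is at the same agent at the start of two of the first $N+1$ periods. The closed route between these two moments contains a wait. It therefore stays at a free agent $q_{\pi(a)}$, and $\pi(a)\ne a$ because $q_a$ is pinned.

By the numbering, $\pi$ is a nondecreasing map of $\{1,\dots,F\}$ to itself. Such a map has a fixed point, a contradiction. So the new schedule is clearing, and Lemma~\ref{lem:clear} gives $p+1\ge\dpw(W)+1$.
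\end{proof}

Both values of $p^*$ occur. If $W$ is a directed cycle through all agents and $\D=\{W\}$, then $\dpw(W)=1$, and one fixed pinned agent suffices by Corollary~\ref{cor:fvs}.

\section{Illustrative Examples}\label{examples}

\begin{example}[The sign of one unbounded arc]\label{ex:sign}
Let $N=3$, $m=1$ and $P_0=\{1\}$. Take $\D=\{D\}$, with
\[
D=\{(1,2,+1),(2,3,+1)\},\qquad W=\{(3,2,\sigma)\}.
\]
Here $w_1=0$, so the controller is exactly that of \cite{PT} with $S=\{1\}$. There is no fugitive. No route ends at agent $1$, so agent $2$ lies in no core. The set $\{3\}$ is a core if and only if $\sigma=+1$.

For $\sigma=-1$, convergence is exponential at a rate that does not depend on how strongly agent $2$ opposes agent $3$. For $\sigma=+1$, Theorem~\ref{main}(b) gives a network that satisfies every hypothesis of \cite[Theorem~1]{PT} except that one weight grows like $\log t$, and that no gain $k_1\ge0$ can steer. In particular, $o(\log t)$ cannot be replaced by $O(\log t)$ in Corollary~\ref{cor:bounded}.
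\end{example}

\begin{example}[Gains must scale with the wild weights]
Let $W$ be the positive cycle $3\to1\to2\to3$, with $\D=\{W\}$, $m=1$ and $P_0=\{1\}$. Condition (C) holds by Corollary~\ref{cor:fvs}. Suppose, however, that $k_1\equiv k$ is constant.

During $[\nu-1,\nu)$, activate the three arcs in the order listed. Each is active for a time $\Delta_\nu=2^{-\nu}/(40(1+k))$ with weight $(\nu+4)/\Delta_\nu$. Then (A2) holds with $T=2$ and $\delta=1$. Start from $\e(0)=(0,0,1)^\top$. Each activation copies an error up to $2e^{-\nu-4}$, and the feedback contributes at most $2k\Delta_\nu$ during the first two. Hence, for all $t$,
\[
e_3(t)\ge1-\sum_{\nu\ge1}\big(6e^{-\nu-4}+2k\Delta_\nu\big)>\tfrac12 .
\]
So the factor $1+w_i$ in (P2) cannot be omitted.
\end{example}

\begin{example}[Fixed and moving feedback]
Let $W$ be the path on $1,\dots,N$ with positive arcs in both directions, and let $\D=\{W\}$. By Corollary~\ref{cor:fvs}, a fixed pinned set must meet every cycle of length two, so it needs $\lfloor N/2\rfloor$ agents. On the other hand, $\dpw(W)=1$. The schedule
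\[
\{1\},\ \{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \dots,\ \{N-1,N\},\ \varnothing
\]
has width two and achieves \eqref{sweep} for every $N$.
\end{example}

\section{Discussion}\label{disc}
The two obstructions have a direct reading. A fugitive is a belief handed from person to person so that it never rests with someone who is being monitored. A core is a group whose own views return to it through intermediaries and cancel the corrective influence of those intermediaries. Example~\ref{ex:sign} shows that a single antagonistic link can break such an echo. Theorem~\ref{budget} shows that knowledge of the recurring links saves at most one feedback channel once the pinned set may move.

The results have definite limits. Condition (C) is exact for a class of networks with arbitrary $\delta$ and $T$. An individual network, or a class with particular values of $\delta$ and $T$, may be steerable when it fails. As in \cite{PT}, the feedforward term acts on all agents and requires $L(t)$, so pinning counts only the agents whose errors are measured and fed back. The general rate \eqref{rate} is explicit but very conservative. Its purpose is to show independence of the wild weights.

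\section{Conclusion}\label{con}
We have characterized the fixed and periodic pinning schedules that steer every signed network with prescribed unbounded arcs and prescribed recurring graphs. With gains scaled to the unbounded weights, the absence of fugitives and cores gives exponential convergence that is uniform in those weights. The presence of either gives a network of logarithmic growth on which all nonnegative gains fail. Communication delays, and the corresponding criterion for prescribed $\delta$ and $T$, remain to be studied.

\end{document}
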